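# Sharp Bounds on the Welfare-Relevance of Two-Stage Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who follows a two-stage model draws up a shortlist and picks her favorite item on it. Freer and Nosratabadi (2024) show that, under two revealed preference principles, an alternative is revealed preferred to another only if it is involved in a violation of the weak axiom (WARP). Reading these principles as their proofs do, we obtain a necessary and sufficient condition: for every data set, we determine exactly which comparisons some model in their class reveals. For limited attention, limited consideration and the rational shortlist method, we show that each violation gives at most one alternative a non-empty lower contour set. This halves the earlier bound and is tight. The transitive shortlist method, thought to belong to the class, does not. With at least 374 alternatives, it can identify the entire preference from data with no WARP violation, and we give a necessary condition that does hold for it. Finally, for each of the four models and at least five alternatives, we find the smallest Houtman–Maks index that permits full identification.

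## 1 Introduction

A model of bounded rationality explains more behavior than rational choice because it has more unobserved parts. Those parts also compete with preferences as explanations of the data. In a two-stage model, a decision maker (DM) may pass over an alternative because she dislikes it or because it never reached her shortlist. Welfare analysis requires telling the two apart.

Freer and Nosratabadi (2024), henceforth FN, study when incomplete data can do so. Their main theorem covers models that follow two principles, *choice over pivots* (**CoP**) and *standard transitive closure* (**STC**). It says that an alternative not involved in a violation of the weak axiom of revealed preference (WARP) is revealed preferred to nothing. If *choice over choice* (**CoC**) replaces **CoP**, the involvement must be direct. FN apply these results to limited attention (LA), limited consideration (LC), the rational shortlist method (RSM) and its transitive version (TRSM). The conditions are only necessary, and they do not say which comparisons can be revealed.

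Our first result makes both theorems exact, under the reading of the principles that FN's proofs use. For any data set, some model in the class reveals $x$ preferred to $y$ if and only if a certain chain of observed choices leads from $x$ to $y$. We also determine which comparisons can be revealed together.

Our second result is a tighter bound for LA, LC and RSM. FN allow one violation to give two alternatives a non-empty lower contour set. In these three models the correct number is one. Under LA and LC, moreover, $v$ violations reveal at most $\binom{v+1}{2}$ comparisons, however many alternatives and observations there are.

We then turn to TRSM, the one model among the four for which FN need **CoP** rather than **CoC**. It violates **STC**, and the conclusion of their theorem fails for it. With at least 374 alternatives, it can reveal *every* comparison from data containing *no* WARP violation. We provide a different necessary condition, derived from properties of the first stage, that covers TRSM.

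Finally, we ask whether welfare-irrelevance survives when the data are nearly rational. Among the four models, it does so only for LC. In the other three, with at least five alternatives, one or two deviant observations can make full identification possible.

For complete data, identification in these models is treated by Masatlioglu et al. (2012), Lleras et al. (2017), Dutta and Horan (2015) and Horan (2016). For incomplete data, de Clippel and Rozen (2021) and Inoue and Shirai (2023) provide tests, and we use the former's description of LA and LC. Freer and Nosratabadi (2022) and Akgün and Gerasimou (2026) compute what a given model reveals from a given data set. Our concern is with bounds that hold across models or across data sets.

Section 2 fixes notation, Section 3 contains the main results, and Section 4 treats nearly rational data. Section 5 concludes. Proofs are in the Appendix.

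## 2 Definitions

There is a set $X$ of $n$ alternatives. A **data set** $D=(\mathcal B,c)$ consists of a family $\mathcal B$ of problems $B\subseteq X$ with $|B|\ge2$, and a choice $c(B)\in B$ from each. We write $D\subseteq D'$ if every observation of $D$ is in $D'$. The observations whose problems contain $x$ form the data set $D_x=(\mathcal B_x,c)$.

Write $xRy$, and say that $x$ is **chosen over** $y$, if $x\ne y$, $x=c(B)$ and $y\in B$ for some $B\in\mathcal B$. For $V\subseteq X$, let $R_V=\{(x,y)\in R:x\in V\}$. The transitive closure of a relation $E$ is $E^+$. The **tail** of a pair $(x,y)$ is $x$ and its **head** is $y$. A **preference** is a strict linear order on $X$. A data set is **rational** if all its choices maximize one such order.

**Two-Stage Models.** A **filter** assigns a non-empty set $F(B)\subseteq B$ to every non-empty $B\subseteq X$.

**Definition 1.** A **two-stage model** is a set $\mathcal F$ of filters. A filter $F\in\mathcal F$ and a preference $\succ$ **rationalize** $D$ if $c(B)$ is the $\succ$-best element of $F(B)$ for all $B\in\mathcal B$.

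**Revealed Preferences.** Let $\Pi(D)$ be the set of preferences that occur in some rationalization. When it is non-empty, the revealed preference $\succ^*$ is the intersection of its members. The **lower contour set** of $x$ is $L(x)=\{y:x\succ^*y\}$. Preferences are **fully identified** if $\Pi(D)$ is a singleton.

FN speak informally of data placing no restriction on the lower contour set of $x$. For the shortlist methods, they verify this by moving $x$ to the bottom of a rationalizing preference. Accordingly, we call $x$ **unrestricted** in $D$ if $\Pi(D)$ is closed under moving $x$ to the bottom. Theorem 1 and Remark 1 hold, with the same proofs, if closure under every downward move of $x$ is required instead.

### 2.1 Prominent Two-Stage Models

- **LA** (Masatlioglu et al., 2012) consists of the *attention filters*: $F(B\setminus\{z\})=F(B)$ whenever $z\in B\setminus F(B)$.
- **LC** (Lleras et al., 2017) consists of the *competition filters*: $F(B)\cap B'\subseteq F(B')$ whenever $B'\subseteq B$.
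- **RSM** (Manzini and Mariotti, 2007) consists of the filters $F(B)=\{y\in B:\text{no }z\in B\text{ has }zPy\}$. We read $zPy$ as "$z$ eliminates $y$". Since shortlists are never empty, $P$ is acyclic.
- **TRSM** (Au and Kawai, 2011) also requires $P$ to be transitive.

RSM filters are competition filters. On rational data, each of the four models admits every preference, because the filter may keep only the best element of the order that generates the data.

## 3 Welfare (Ir)Relevance

A **WARP violation** is an unordered pair $S,T\in\mathcal B$ with $c(S)\ne c(T)$ and $c(S),c(T)\in S\cap T$. The two choices are **directly involved** in it.

**Definition 2.** An alternative $p$ is a **pivot** of $D$ if it is chosen in $D$, or if $p\in S$ and $c(S)\neq c(S\setminus\{p\})$ for some $S$ with $S,\,S\setminus\{p\}\in\mathcal B$.[^1]

[^1]: FN's wording also admits pivots that the model forces on unobserved problems, but their proof of Theorem 1 takes the problems to be observed. The theorem needs this reading. For $n\ge4$, choose distinct problems $S_p\ni p$ of size at least three, one for each $p\in X$. Consider the model whose only filter has $F(S_p)=\{p\}$ and $F(B)=B$ otherwise. On the wider reading every alternative is always a pivot, so **CoP** holds, as does **STC**. Yet a single binary choice reveals a preference.

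FN's three principles are imposed on all data sets and all alternatives $x$.

- **CoP.** If $x$ is not chosen over a pivot of $D$, it is unrestricted in $D$.
- **CoC.** If $x$ is not chosen over an alternative that is chosen in $D$, it is unrestricted in $D$.
- **STC.** If $x$ is unrestricted in $D$, it remains so after adding observations whose problems omit $x$.

### 3.1 Choice over Pivots

Let $V_{\rm piv}$ be the set of alternatives $x$ that are chosen over a pivot of $D_x$. Let $V_{\rm ch}$ be the set of $x$ that are chosen over an alternative chosen in $D_x$. Equivalently, $V_{\rm ch}$ consists of the alternatives directly involved in a WARP violation.

**Theorem 1.** *Fix a data set $D$ and let $V=V_{\rm piv}$.*

*(i) If a model follows **CoP** and **STC** and rationalizes $D$, then $\succ^*\subseteq E^+$ for some acyclic $E\subseteq R_V$.*

*(ii) For every acyclic $E\subseteq R_V$, some model follows **CoP** and **STC**, rationalizes $D$, and has $\succ^*=E^+$.*

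*Both statements also hold with **CoC** in place of **CoP** and $V=V_{\rm ch}$.*

Taking $E$ to be a simple path gives the pairwise form.

**Corollary 1.** *For $x\neq y$, some model following **CoP** and **STC** reveals $x\succ^*y$ if and only if there is a chain $x=x_0\,R\,x_1\,R\cdots R\,x_m=y$ with $x_0,\dots,x_{m-1}\in V_{\rm piv}$. In particular, some such model gives $L(x)\ne\varnothing$ if and only if $x\in V_{\rm piv}$. The same holds for **CoC** and $V_{\rm ch}$.*

This implies FN's Theorems 1 and 2. They call $x$ *involved* in a violation $S,T$ if $x\in S\cap T$ and $x$ is chosen over some member of $S\cup T$. Every member of $V_{\rm piv}$ is involved in this sense, and their proof passes through this fact. The converse fails. In the data
$$c\{x,q,u,w,p\}=u,\qquad c\{x,q,u,w\}=w,\qquad c\{x,q\}=x,$$
the alternative $x$ is involved in a violation, but $q$ is not a pivot. Hence $L(x)$ is empty throughout the class.

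The class is also smaller than was thought. The next remark corrects FN's Remark 1.

**Remark 1.** For $n\ge4$, neither RSM nor TRSM follows **STC**.

These two models therefore need separate arguments.

### 3.2 Choice over Choice

For RSM the conclusion associated with **CoC** can be recovered. For RSM, LA and LC alike, it can be strengthened.

**Theorem 2.** *Let the model be LA, LC or RSM, and let it rationalize a data set with $v$ WARP violations.*

*(i) $\succ^*\subseteq E^+$ for some acyclic $E\subseteq R_{V_{\rm ch}}$.*

*(ii) The alternatives with non-empty lower contour sets can be assigned distinct violations in which they are directly involved. Hence there are at most $v$ of them.*

*(iii) Under LA and LC, at most $\binom{v+1}{2}$ comparisons are revealed.*

*If $n\ge5$ and $v\le n-1$, these counting bounds are attained in every model to which they apply.*

Part (ii) does not follow from the principles. The data $c\{x,y,a\}=x$ and $c\{x,y,b\}=y$ contain one violation. By Theorem 1, some model following **CoC** and **STC** reveals both $x\succ^*a$ and $y\succ^*b$ from them.

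### 3.3 Transitive Shortlists

Consider the data
$$c\{u,w,y\}=u,\qquad c\{u,w\}=w,\qquad c\{w,x\}=w,\qquad c\{x,y\}=x.\tag{1}$$
TRSM rationalizes them with $P=\{(y,w)\}$ and $w\succ u\succ x\succ y$. In any rationalization, the first two choices force $w\succ u$ and $yPw$. The third excludes $xPw$, so transitivity excludes $xPy$. The fourth then gives $x\succ^*y$, although $x$ appears in neither problem of the only violation.

A valid condition must let information travel in this way. Call $B\in\mathcal B$ **cyclic** if $wR^+c(B)$ for some $w\in B\setminus\{c(B)\}$. These are the problems that take part in a violation of the strong axiom (SARP). Define
$$\widehat R=R\cup\{(z,c(B)):B\text{ is cyclic and }z\in B\setminus\{c(B)\}\}.$$

Given a filter $F$ and an ordered partition $(C_1,\dots,C_s)$ of $X$, the **prioritized filter** sends $B$ to $F(B\cap C_i)$, where $C_i$ is the first cell that meets $B$.

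**Theorem 3.** *Suppose a model consists of competition filters and is closed under prioritizing, as LC, RSM and TRSM are. On any data set it rationalizes, $x\succ^*y$ implies $xR^+y$ and $y\widehat R^+x$. In particular, $L(x)=\varnothing$ unless $x$ lies on a cycle of $\widehat R$.*

In (1), the cycle is $x,y,u,w,x$. That example still contains a WARP violation. FN's Corollary 2, applied to TRSM, would say that one is always needed. The next theorem shows that longer cycles alone can reveal everything.

**Theorem 4.** *Let $n\ge374$. For every preference $\succ$, there is a data set with no WARP violation on which TRSM gives $\Pi(D)=\{\succ\}$. Only one of its problems has more than two alternatives. One such problem is necessary: for any $n$, TRSM reveals nothing from a rationalizable data set of binary problems.*

The proof builds a set of binary choices that forces DM's choice from an unobserved pair. One larger problem reverses that choice. The observer thus knows where a violation would occur without having seen it, and transitivity of $P$ carries this information to every alternative.

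## 4 Quantitative Illustration

FN's experimental data have ten alternatives, and rational choice reveals 28 of the 45 comparisons on average. By Theorem 2, LA or LC would need at least seven violations to reveal as many. Three violations reveal at most six comparisons.

A single deviant choice can cause many violations, so we also count observations. The **index** of a data set is the least number of observations whose removal leaves a rational data set (Houtman and Maks, 1985).

**Theorem 5.** *Let $n\ge5$.*

*(i) The least index of a data set that fully identifies preferences is $1$ for TRSM, $2$ for LA and RSM, and $\lfloor n/2\rfloor$ for LC.*

*(ii) Under LC, a rationalizable data set of index at most $k\le n/2$ reveals at most $k(2n-2k-1)$ comparisons. This bound is attained whenever $2\le k\le n/2$.*

*(iii) On rationalizable data of index $1$, LA reveals at most $2n-3$ comparisons, whereas RSM can reveal at least $\binom{n-1}{2}$.*

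Theorems 2, 4 and 5 give the exact requirements for full identification when $n\geq5$.

| | LA | LC | RSM | TRSM |
|---|---|---|---|---|
| Fewest WARP violations | $n-1$ | $n-1$ | $n-1$ | $0$, if $n\ge374$ |
| Least index | $2$ | $\lfloor n/2\rfloor$ | $2$ | $1$ |

Under LC, data of index $k$ reveal a share of at most $4k/n$ of all comparisons. For the other three models, the worst-case share is already one at index two.

## 5 Conclusion

Theorem 1 gives the exact welfare content of FN's principles, so any tighter bound must use further properties of the first stage. For LA, LC and RSM, those properties yield a bound of one alternative per violation. For TRSM, no bound on the number of revealed comparisons can depend on the number of WARP violations alone.

Our constructions describe what data can reveal, rather than what typical data do reveal. They are consistent with the low densities FN find in their experiment. We have not tried to minimize the threshold of 374 in Theorem 4, and we do not claim that the condition in Theorem 3 is sufficient.

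## Appendix A: Proofs

We use the standard fact that the preferences containing an acyclic relation $E$ have intersection $E^+$.

### A.1 Proof of Theorem 1

**Lemma A.1.** *Let any model rationalize $D$.*

*(a) For every $\succ\in\Pi(D)$, we have $\succ^*\subseteq(R\,\cap\succ)^+$.*

*(b) If every alternative outside $V$ is unrestricted, then $\succ^*\subseteq E^+$ for some acyclic $E\subseteq R_V$.*

*Proof.* (a) Let $(F,\succ)$ rationalize $D$. Each pair $(c(B),z)$ with $z\in F(B)\setminus\{c(B)\}$ belongs to $R\,\cap\succ$. So every preference containing $R\,\cap\succ$ rationalizes $D$ together with $F$.

(b) Fix a member of $\Pi(D)$ and move the alternatives outside $V$ to the bottom, one at a time and in any order. All resulting preferences $\succ$ belong to $\Pi(D)$, and they give the same acyclic relation $E=R_V\,\cap\succ$.

Suppose $x\succ^*y$. Among these preferences, choose one in which everything above $y$ belongs to $V$. By (a), there is an $(R\,\cap\succ)$-path from $x$ to $y$. Its tails are all above $y$, so it is an $E$-path. ∎

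**Part (i).** We split the data as FN do. If $x\notin V$, then **CoP** (respectively **CoC**) makes $x$ unrestricted in $D_x$. The other problems omit $x$, so **STC** makes it unrestricted in $D$. Now apply Lemma A.1(b).

**Part (ii).** For each $(u,w)\in E$, fix $B_{uw}\in\mathcal B$ with $c(B_{uw})=u$ and $w\in B_{uw}$. Let $\mathcal F$ consist of all filters that satisfy, for every $(u,w)\in E$,
$$\big[c(B)\in F(B)\text{ for all }B\in\mathcal B_u\big]\ \Longrightarrow\ w\in F(B_{uw}).\tag{2}$$
For an arbitrary data set $D'=(\mathcal B',c')$, put $E(D')=\{(u,w)\in E:D_u\subseteq D'\}$. We claim that $\Pi(D')$ is exactly the set of preferences containing $E(D')$.

Let $(F,\succ)$ rationalize $D'$ and let $(u,w)\in E(D')$. The premise of (2) holds, so $w\in F(B_{uw})$. Since $c'(B_{uw})=u$, we get $u\succ w$.

Conversely, define a filter as follows.

- For $B\in\mathcal B'$, let $F(B)=\{c'(B)\}\cup\{w:(u,w)\in E(D'),\ B_{uw}=B\}$.
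- For $B\in\mathcal B\setminus\mathcal B'$, let $F(B)=B\setminus\{c(B)\}$.
- Otherwise, let $F(B)=B$.

This filter rationalizes $D'$ with every preference containing $E(D')$. It satisfies (2) for pairs in $E(D')$ by construction. For any other $(u,w)\in E$, some $B\in\mathcal B_u$ is either absent from $\mathcal B'$ or has $c'(B)\ne c(B)$. In the second case $F(B)=\{c'(B)\}$, because $c$ and $c'$ agree on the problems attached to pairs in $E(D')$. In both cases $c(B)\notin F(B)$, so the premise of (2) fails. Thus $F\in\mathcal F$, which proves the claim.

By the claim, $u$ is restricted in $D'$ exactly when $u$ is a tail of $E$ and $D_u\subseteq D'$. Adding problems that omit $u$ cannot change this condition, so **STC** holds. When the condition holds, $u\in V$, so $u$ is chosen in $D_u$ over a pivot (respectively, a chosen alternative) of $D_u$. This remains true in the larger data set $D'$, which gives **CoP** (respectively **CoC**). Finally, $E(D)=E$, so $\succ^*=E^+$. ∎

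### A.2 Proof of Theorem 2

The next lemma follows de Clippel and Rozen (2021). We include a proof for completeness.

**Lemma A.2.** *(a) Under LA, $\succ\in\Pi(D)$ if and only if, for every violation $S,T$, either $c(S)\succ z$ for some $z\in S\setminus T$ or $c(T)\succ z$ for some $z\in T\setminus S$.*

*(b) Under LC, $\succ\in\Pi(D)$ if and only if $c(S)\succ c(T)$ for every violation with $S\subset T$.*

*Proof.* (a) If the condition fails for $S,T$, then $F(S),F(T)\subseteq S\cap T$. Hence $F(S)=F(S\cap T)=F(T)$, contradicting $c(S)\ne c(T)$.

Conversely, let $\underline S=\{z\in S:c(S)\succeq z\}$. Set $F(B)=\underline S$ if $\underline S\subseteq B\subseteq S$ for some $S\in\mathcal B$, and $F(B)=B$ otherwise. If both $S$ and $T$ qualify, the condition forces $c(S)=c(T)$, and then $\underline S=\underline T$. So $F$ is well defined. It is an attention filter and rationalizes $D$.

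(b) Necessity follows from $c(T)\in F(T)\cap S\subseteq F(S)$. For sufficiency, let $F(B)$ consist of the worst element of $B$ and all $c(T)\in B$ with $B\subseteq T\in\mathcal B$. This is a competition filter and rationalizes $D$. ∎

**LA and LC.** By Lemma A.2, every alternative outside $V_{\rm ch}$ is unrestricted. Lemma A.1(b) gives (i).

Fix $\succ\in\Pi(D)$. For each violation that imposes a condition in Lemma A.2, select one comparison in $\succ$ that meets it. Let $W$ be the set of selected pairs, so $|W|\le v$. Every preference containing $W$ is in $\Pi(D)$, and hence $\succ^*\subseteq W^+$. If $L(x)\ne\varnothing$, then $x$ is the tail of a selected pair. Assign to $x$ a violation for which that pair was selected. Distinct alternatives receive distinct violations, proving (ii).

A weakly connected component of $W$ with $e$ pairs has at most $e+1$ vertices, so it contributes at most $\binom{e+1}2$ pairs to $W^+$. This expression is superadditive in $e$, proving (iii).

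**RSM.** Call $w$ a *partner* of $x$ if $xRw$ and $wRx$. Let $(P,\succ)$ rationalize $D$, with filter $F$. We claim that $x$ can be moved to the bottom whenever all its partners are above it.

The argument adapts a construction in FN's appendix. Let $A$ be the set of non-partners that $x$ is chosen over. Delete from $P$ all pairs with head $x$, and add $(x,a)$ for every $a\in A$. The new relation is acyclic, since nothing eliminates $x$. Shortlists of problems without $x$ are unchanged. If $x\in B$, the new shortlist is $(F(B)\setminus A)\cup\{x\}$, and there are two cases.

- If $c(B)\ne x$, then $c(B)Rx$, so $c(B)\notin A$. It remains the choice.
- If $c(B)=x$, every other member of $F(B)$ was below $x$ and so belongs to $A$. The new shortlist is $\{x\}$.

This proves the claim. Alternatives outside $V_{\rm ch}$ have no partners, so (i) follows from Lemma A.1(b). If $L(x)\ne\varnothing$, then $x$ has a partner below it in the fixed preference $\succ$. So $x$ is the better of the two choices in some violation. Each violation has only one better choice, proving (ii).

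**Tightness.** Let $x_1\succ\dots\succ x_n$. For LA, observe
$$c\{x_i,x_{i+1},x_{i+2}\}=x_i,\qquad c\{x_i,x_{i+2}\}=x_{i+2}\qquad(1\le i\le v),$$
with indices modulo $n$. Pairs in $R$ change the index by $1$, $2$ or $-2$. Since $n\geq5$, the only violations are the $v$ displayed pairs of problems. By Lemma A.2(a), they require exactly $x_1\succ\dots\succ x_{v+1}$.

For LC and RSM, put $t(i)=i+3$ for $i\le n-3$, and $t(i)=i-2$ for $i\in\{n-2,n-1\}$. Observe
$$c\{x_i,x_{i+1}\}=x_i,\qquad c\{x_i,x_{i+1},x_{t(i)}\}=x_{i+1}\qquad(1\le i\le v).$$
Pairs in $R$ change the index by $\pm1$, $2$ or $-3$, so again there are exactly $v$ violations.

Let $P=\{(x_{t(i)},x_i):i<n\}$. It is acyclic, because iterating $t$ from any index reaches $n$. No pair in $P$ joins consecutive indices, so the binary choices are reproduced. In the $i$th triple, $x_i$ is eliminated and $x_{i+1}$ is not. The third element is either worse than $x_{i+1}$ or eliminated by it. So RSM, and hence LC, rationalizes the data. By Lemma A.2(b), both reveal $x_1\succ^*\dots\succ^*x_{v+1}$. ∎

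### A.3 Proof of Theorem 3

We first check closure. Let $F'$ be obtained by prioritizing a competition filter $F$, and let $z\in F'(B)\cap B'$ with $B'\subseteq B$. The cell of $z$ is the first to meet both $B$ and $B'$, so $z\in F'(B')$. For RSM and TRSM, keep $P$ within cells and let each alternative eliminate everything in later cells. This produces the prioritized filter and preserves acyclicity and transitivity.

Now let $(F,\succ)$ rationalize $D$. Order the strongly connected components of $R$ so that pairs between components run from earlier to later. Rank earlier components higher, keeping $\succ$ within each. This preserves every pair in $R\,\cap\succ$, so it still rationalizes $D$ with $F$. We may therefore assume that $c(B)$ is the best element of every non-cyclic $B\in\mathcal B$.

Order the strongly connected components $C_1,\dots,C_s$ of $\widehat R$ in the same way, and let $F'$ be the prioritized filter. For $B\in\mathcal B$, the first cell $C_i$ that meets $B$ contains $c(B)$.

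- If $B$ is cyclic, then $B\subseteq C_i$ and $F'(B)=F(B)$.
- Otherwise, $c(B)\in F(B)\cap C_i\subseteq F'(B)$, and $c(B)$ is best in $B$.

In both cases $c(B)$ is the best element of $F'(B)\subseteq C_i$. So every preference that agrees with $\succ$ within cells belongs to $\Pi(D)$. Hence $x\succ^*y$ puts $x$ and $y$ in one cell, which gives $y\widehat R^+x$. Lemma A.1(a) gives $xR^+y$. ∎

### A.4 Proof of Theorem 4

Throughout, the model is TRSM. Write $p\to q$ for the observation $c\{p,q\}=p$. An instance $(P,\succ)$ reproduces it exactly when $qPp$ fails and at least one of $p\succ q$ and $pPq$ holds.

**Lemma A.3.** *Every rationalization has the following properties.*

*(a) If $p\to q$ and $q\succ p$, then $pPq$.*

*(b) If $pPq$ and $q\to w\to p$, then $q\succ w\succ p$.*

*(c) If $p\to q\to w\to p$, the three are ranked $p\succ q\succ w$, or $q\succ w\succ p$, or $w\succ p\succ q$.*

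*(d) Every member of $B\setminus F(B)$ is eliminated by a member of $F(B)$.*

*Proof.* Part (a) is immediate. In (b), $wPp$ would give $wPq$, contradicting $q\to w$. Likewise $qPw$ would give $pPw$, contradicting $w\to p$. So both choices follow the preference. In (c), one of the three choices goes against the preference, and (a) and (b) then determine the ranking. Part (d) holds because $P$ is a strict partial order on a finite set. ∎

Call an instance *normal* if $pPq$ implies $q\succ p$.

**Lemma A.4.** *A rationalizable data set of binary problems has, for each alternative, a normal rationalization that ranks that alternative first.*

*Proof.* Intersecting $P$ with the reverse of $\succ$ preserves transitivity and all binary choices. So we may start from a normal rationalization. Its best alternative $t$ eliminates nothing.

Move $t$ to the bottom. Form $P'$ by deleting all pairs with head $t$ and adding $(t,w)$ for every $w\ne t$ such that $wPt$ fails. The new instance is normal. For transitivity, suppose $tP'w$ and $wP'w'$. Then $w'Pt$ would imply $wPt$, so $tP'w'$. Chains that avoid $t$ are unchanged.

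In both instances, $t$ is chosen from $\{t,w\}$ exactly when $wPt$ fails. Other binary choices are unaffected. Repeating this rotation brings any alternative to the top. ∎

Lemma A.4 proves the last assertion of the theorem.

**Lemma A.5.** *Some data set of binary problems on 93 alternatives is not rationalizable.*

*Proof.* Take four disjoint triples, each carrying a cycle of three binary choices. There are $81$ ways to select one observation $p_i\to q_i$ from each triple. For each selection, add a new alternative $o$ with $q_i\to o\to p_i$ for $i=1,\dots,4$.

Suppose these data are rationalizable. By Lemma A.3(c), we can name the members of triple $i$ so that $f_i\succ g_i\succ h_i$ and $f_i\to g_i\to h_i\to f_i$. Number the triples successively so that

- $f_1$ is the worst of $f_1,f_2,f_3,f_4$,
- $g_2$ is the worst of $g_2,g_3,g_4$, and
- $h_4\succ h_3$.

Let $o$ be the alternative for the selection $h_1\to f_1$, $f_2\to g_2$, $g_3\to h_3$, $h_4\to f_4$. Lemma A.3(c) gives
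$$f_1\succ o\succ h_1,\qquad(o\succ f_2\text{ or }g_2\succ o),\qquad(o\succ g_3\text{ or }h_3\succ o),\qquad f_4\succ o\succ h_4.$$
Since $f_2\succ f_1\succ o$, we have $g_2\succ o$. Since $g_3\succ g_2\succ o$, we have $h_3\succ o$. Then $h_4\succ o$, a contradiction. ∎

**Step 1: forcing an unobserved choice.** Let $Y$ be the set of 93 alternatives, and let $H$ be a minimal non-rationalizable subset of the observations in Lemma A.5. Remove one observation $b\to x$ from $H$ to obtain $H^-$.

Then $H^-$ is rationalizable and does not contain the problem $\{b,x\}$. *Every rationalization of $H^-$ chooses $x$ from $\{b,x\}$*, since otherwise it would rationalize $H$. This remains true on any larger set of alternatives, by restriction to $Y$. Using Lemma A.4, fix a normal rationalization $(P_0,\succ_0)$ of $H^-$ on $Y$ that ranks $x$ first.

**Step 2: the instance.** Put $M=\lfloor(n-6)/2\rfloor$ and $N=n-6-M$, so that $N\ge M\ge184$. Name the alternatives according to the given preference:
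$$x_1\succ x_2\succ x_3\succ a_1\succ\dots\succ a_N\succ m_1\succ\dots\succ m_M\succ z_1\succ z_2\succ z_3.$$
Identify the 92 members of $Y^-=Y\setminus\{x\}$, in the order $\succ_0$, with $m_1,m_3,\dots,m_{183}$. Each $x_j$ will be a copy of $x$. Let $P$ consist of the following pairs:

1. the pairs of $P_0$ within $Y^-$, and $(y,x_j)$ for $j=1,2,3$ whenever $yP_0x$;
2. $(z_j,x_j)$ for $j=1,2,3$;
3. $(z_2,a_i)$ for odd $i$, and $(z_3,a_i)$ for even $i$;
4. $(m_j,a_i)$ whenever $j>i$.

Every pair runs from a worse alternative to a better one, so $P$ is acyclic. For transitivity, suppose $pPq$ and $qPw$. Only members of $Y^-$ can be both heads and tails, so $q\in Y^-$, and then $p\in Y^-$. If $(q,w)$ is of type 1, transitivity of $P_0$ gives $pPw$. If it is of type 4, then $pPw$ because $p$ has a larger index than $q$.

**Step 3: the data.** Observe the choices of $(P,\succ)$ from all binary problems except $\{b,x_1\}$, $\{b,x_2\}$ and $\{b,x_3\}$. Also observe its choice from
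$$S=\{b,x_1,x_2,x_3,z_1,z_2,z_3\}.$$
The shortlist of $S$ is $\{b,z_1,z_2,z_3\}$, so $c(S)=b$.

Two distinct binary problems cannot violate WARP. A violation with $S$ would require an observation $w\to b$ with $w\in S$. But $b\to z_j$ for each $j$, and the problems $\{b,x_j\}$ are unobserved. So there is no violation.

**Step 4: identification.** Let $(P',\succ')$ be any rationalization. For each $j$, the data contain a copy of $H^-$ with $x_j$ in place of $x$. By Step 1, $(P',\succ')$ chooses $x_j$ from $\{b,x_j\}$, so $bP'x_j$ fails. Since $c(S)=b$, $x_jP'b$ fails too. Hence $x_j\succ'b$, and no $x_j$ is shortlisted in $S$.

By Lemma A.3(d), some $z_i$ eliminates $x_j$. As $x_j\to z_i$ for $i\ne j$, we obtain
$$z_jP'x_j\qquad(j=1,2,3).$$
In each row below, the data contain $q\to w\to p$, so Lemma A.3(b) applies.

| $(p,q)\in P'$ | $w$ | Conclusion used |
|---|---|---|
| $(z_1,x_1)$ | $x_2$ | $x_1\succ'x_2$ |
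| $(z_2,x_2)$ | $x_3$ | $x_2\succ'x_3$ |
| $(z_3,x_3)$ | $a_1$ | $x_3\succ'a_1$ |
| $(z_1,x_1)$ | any $a_i$ | $a_i\succ'z_1$ |
| $(z_1,x_1)$ | $m_M$, which is not in $Y^-$ | $m_M\succ'z_1$ |
| $(z_2,x_2)$ | $z_1$ | $z_1\succ'z_2$ |
| $(z_3,x_3)$ | $z_2$ | $z_2\succ'z_3$ |

Let $\zeta_i$ be $z_2$ for odd $i$ and $z_3$ for even $i$. The table gives $a_i\succ'\zeta_i$, while $\zeta_i\to a_i$. So $\zeta_iP'a_i$ by Lemma A.3(a). The data contain $a_i\to a_{i+1}\to\zeta_i$ for $i<N$. Since $N\geq M$, they also contain $a_N\to m_j\to\zeta_N$ for every $j$. By Lemma A.3(b),
$$a_1\succ'\dots\succ'a_N\succ'm_j\quad\text{for every }j.$$

Finally, let $i<M$. We have $m_{i+1}\to a_i$ and $a_i\succ'm_{i+1}$, so $m_{i+1}P'a_i$. The data contain $a_i\to m_i$. They also contain $m_i\to m_{i+1}$, because at most one of these two belongs to $Y^-$. Lemma A.3(b) gives $m_i\succ'm_{i+1}$.

Thus $\succ'$ agrees with $\succ$ on every consecutive pair, and the two preferences are equal. ∎

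### A.5 Proof of Theorem 5

Data of index zero reveal nothing in any of the four models. For competition filters, we use the following consequence of Lemma A.2(b):
$$c\{p,q\}=p\ \text{ and }\ qRp\quad\Longrightarrow\quad p\succ^*q.\tag{3}$$

**LC: the bound.** Call at most $k$ problems *exceptional*, in such a way that the other choices maximize an order $>$. By Lemma A.2(b), $\succ^*$ is generated by the pairs $(c(S),c(T))$ from violations with $S\subset T$. Either $T$ is exceptional, or $S$ is exceptional and $c(T)$ is its $>$-best element. So these pairs have at most $2k$ distinct heads. The remaining alternatives are mutually unranked, and
$$|\succ^*|\le\binom n2-\binom{n-2k}2=k(2n-2k-1).$$
Full identification needs $n-1$ heads, and hence $k\ge\lfloor n/2\rfloor$.

**LC: attainment.** Let $2\le k\le n/2$ and $X=W\cup\{y_1,z_1,\dots,y_k,z_k\}$, where $|W|=n-2k$. Put $S_1=W\cup\{y_1,z_1\}$ and $S_i=\{z_{i-1},y_i,z_i\}$ for $i\geq2$. With $y_{k+1}=y_1$, observe
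$$c(S_i)=y_i,\qquad c(S_i\cup\{y_{i+1}\})=z_i,\qquad c\{w,y_i\}=w\ \text{ for }w\in S_i\setminus\{y_i,z_i\}.$$
Apart from the $k$ problems $S_i$, the choices maximize an order that ranks $z_k>\dots>z_1$ first, then $W$, and then the $y_i$.

The only observed proper subsets of $S_i$ are the displayed pairs $\{w,y_i\}$. If the choice from an observed proper superset lies in $S_i$, it is $z_i$. So Lemma A.2(b) requires exactly that all of $W$ lie above the chain $y_1\succ z_1\succ\dots\succ y_k\succ z_k$. This gives $k(2n-2k-1)$ comparisons, and a complete order when $k=\lfloor n/2\rfloor$.

**LA: index one.** Let $S$ be the exceptional problem, let $y=c(S)$, and let $x$ be the $>$-best element of $S$. Rank $y$ first, then $x$ if it differs from $y$, and then the rest arbitrarily.

Every violation has the form $S,T$. If $S\not\subseteq T$, then $y$ is above a member of $S\setminus T$. If $S\subset T$, then $c(T)=x$, which is above every member of $T\setminus S$. By Lemma A.2(a), all these preferences belong to $\Pi(D)$. Hence $|\succ^*|\le\binom n2-\binom{n-2}2=2n-3$, which is less than $\binom n2$.

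**LA: index two.** Let $x_1\succ\dots\succ x_n$, and put
$$S=\{x_i:n-i\text{ is even}\},\qquad S'=\{x_i:n-i\text{ is odd}\}\cup\{x_n\}.$$
Observe $c(S)=x_n$ and $c(S')=x_{n-1}$. Also observe the $\succ$-best choice from $S'\setminus\{x_n\}$ and from every problem contained in neither $S$ nor $S'$. The index is at most two.

We check Lemma A.2(a) for $\succ$. Among $S$, $S'$ and $S'\setminus\{x_n\}$, only the last two form a violation, and it requires $x_{n-1}\succ x_n$. Any other violation pairs $S$ or $S'$ with a problem $T$ not contained in it. Its condition holds because $c(T)$ is best in $T$. So $\succ\in\Pi(D)$.

Now let $\succ'\in\Pi(D)$, so that $x_{n-1}\succ'x_n$. Take $x_i\in S\setminus\{x_n\}$ and $x_j\notin S$ with $j>i$. The violation between $S$ and $\{x_l\in S:l\ge i\}\cup\{x_j\}$ gives
$$x_i\succ'x_j\quad\text{or}\quad x_n\succ'x_l\ \text{ for some }x_l\in S\text{ with }l<i.$$
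Induction on $i$, with $j=n-1$, shows that every member of $S\setminus\{x_n\}$ is above $x_{n-1}$ and $x_n$. So the second option never holds. Taking $j=i+1$ gives $x_i\succ'x_{i+1}$.

Next take $x_i\in S'$ with $i\le n-3$. The violation between $S'$ and $\{x_l\in S':l\ge i\}\cup\{x_{i+1}\}$ gives
$$x_i\succ'x_{i+1}\quad\text{or}\quad x_{n-1}\succ'x_l\ \text{ for some }x_l\in S'\text{ with }l<i.$$
We already know that $x_{i+1}\succ'x_{n-1}$, so induction on $i$ again excludes the second option. Hence $\succ'$ equals $\succ$.

**RSM: index one is not enough.** Suppose data of index one fully identify $x_1\succ\dots\succ x_n$. Let $x_m$ be the choice from the exceptional problem, and let $(P,\succ)$ be a rationalization. By Lemma A.1(a), $x_iRx_{i+1}$ for all $i<n$. So $x_i>x_{i+1}$ whenever $i\ne m$.

It follows that no $x_j$ with $j>m$ is $\succ$-better than the choice from an observed problem containing it. We may therefore delete from $P$ all pairs with such a head.

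Take $i<n$ with $i\notin\{m-1,m\}$. Then $x_{i+1}Rx_i$ fails. If $P\cup\{(x_i,x_{i+1})\}$ were acyclic, it would rationalize the data with $x_i$ and $x_{i+1}$ exchanged in the preference. So there is a $P$-path from $x_{i+1}$ to $x_i$. It has an interior vertex, because $x_iRx_{i+1}$ excludes $x_{i+1}Px_i$.

No path enters an $x_j$ with $j>m$, so $m\ge n-1\ge4$. Concatenate the paths for $i=m-2,\dots,1$. By acyclicity, the result has at least $2m-3$ distinct vertices. All lie in $\{x_1,\dots,x_m\}$, so $m\le3$, a contradiction.

**RSM: constructions.** Let $X=\{w_0,\dots,w_{n-1}\}$ and $P=\{(w_{i-1},w_i):1\le i<n\}$. Observe $c(X)=w_0$. For all $j\ge i+2$, observe the choice of $w_j$ from a problem $B_{ij}$ containing $w_i$, where $B_{0j}=\{w_0,w_j\}$.

Consider any rationalization $(P',\succ')$ and any $j\ge2$. By (3), $w_j\succ'w_0$, so $w_j$ is eliminated in $X$. An alternative that eliminates it must have index at least $j-1$. Downward induction on $j$ gives $w_{j-1}P'w_j$, since a larger index would close a cycle. Thus $w_jP'w_i$ is impossible for $j>i\geq1$. Consequently,
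$$B_{ij}=\{w_i,w_j\}\quad\Longrightarrow\quad w_j\succ^*w_i.\tag{4}$$

For (iii), make every $B_{ij}$ binary. The data are rationalized by $P$ and the preference for larger indices. They have index one, and (4) gives $\binom{n-1}2$ comparisons.

For (i), rank all odd indices above all even ones, and prefer larger indices within each parity. Let $B_{ij}=\{w_{i-1},w_i,w_j\}$ if $i$ is odd and $j$ is even, and let $B_{ij}$ be binary otherwise. Add the observation $c\{w_1,w_e\}=w_1$, where $e\ge4$ is the largest even index.

This preference and $P$ rationalize the data. Only two observations fail to select the largest index. By (4), both parity classes are ordered. By (3), $w_1\succ^*w_e$. So preferences are fully identified.

**TRSM.** Put $q=\lfloor(n-1)/2\rfloor\ge2$ and $p=n-1-q\in\{q,q+1\}$. Take the preference
$$u_1\succ\dots\succ u_p\succ y\succ l_1\succ\dots\succ l_q.$$
Let $P$ consist of $(l_i,u_i)$ for $i\le q$, together with $(l_1,u_{q+1})$ if $p=q+1$. Observe $c(X)=y$ and the $\succ$-best choice from every pair not related by $P$. These data have index one and are rationalized by $(P,\succ)$.

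In any rationalization, (3) puts every $u_i$ above $y$, so no $u_i$ is shortlisted in $X$. By Lemma A.3(d), each is eliminated by one of $y,l_1,\dots,l_q$. The binary choices leave only the eliminator prescribed by $P$. Now apply Lemma A.3(b) to
$$u_i\to u_{i+1}\to l_i\quad(i<p),\qquad u_1\to y\to l_1,\qquad u_{i+1}\to l_i\to l_{i+1}\quad(i<q).$$
This gives all the remaining consecutive comparisons. ∎

### A.6 Proof of Remark 1

**RSM.** Observe $c\{x,w,z\}=x$ and $c\{x,w,z'\}=w$. Any preference with $w\succ x$ rationalizes these data with $P=\{(x,z),(z,w),(w,z')\}$. Any preference with $x\succ w$ does so with $P=\{(w,z'),(z',x),(x,z)\}$. So $x$ is unrestricted.

Add $c\{w,z\}=w$, whose problem omits $x$. The second relation still rationalizes the data when $x\succ w\succ z$. In any rationalization, neither $x$ nor $z$ eliminates $w$, because $w$ is chosen over both. The first observation now gives $x\succ^*w$, so **STC** fails.

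**TRSM.** The last two observations in (1) are rational, so they leave $x$ unrestricted. Adding the first two, whose problems omit $x$, gives $x\succ^*y$. So **STC** fails. ∎
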